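# The Critical Batch Size of Games: Interpolation, Extra-Gradient, and a Cube-Root Law

Claude

*Autonomous unpublished manuscript*

## Abstract

When a model interpolates its data, mini-batching speeds up stochastic gradient descent linearly, until it matches the full-batch method. Interpolation also gives linear convergence in games, but the best possible benefit of a mini-batch there has remained unknown. We determine it for strongly monotone problems. Let $\kappa$ be the condition number of the average operator, and let $\chi$ be the ratio between the Lipschitz constants of the samples and of their average. With $b$ evaluations per round, the optimal number of rounds to reach accuracy $\epsilon$ is of order

$$\kappa\left(1+\frac{\chi}{b}+\Big(\frac{\chi^2}{b}\Big)^{1/3}\right)\log\frac1\epsilon .$$

Our bounds match up to constants for affine operators. For nonlinear operators, the upper bound has an extra factor $\log^2(2b)$ on the middle term. Games therefore have two critical batch sizes: the speed-up is linear until $b=\sqrt\chi$, and then follows a cube-root law until $b=\chi^2$. The upper bound comes from applying momentum to the noise of the operator. The lower bound holds for all randomized algorithms. The same technique shows that interpolation cannot restore the deterministic rate in bilinear games.

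## 1 Introduction

Over-parameterized models can often fit all of their training examples at once. Under this *interpolation* condition, stochastic gradient descent (SGD) converges linearly on strongly convex problems [1], and a line-search can choose its step-size [2]. The effect of the batch size $b$ is also well understood. Suppose that the average loss is $L$-smooth and $\mu$-strongly convex, and that each loss is convex and $L_{\max}$-smooth. Write $\kappa=L/\mu$ and $\chi=L_{\max}/L$. Mini-batch SGD then needs $O(\kappa(1+\chi/b)\log(1/\epsilon))$ iterations [1]. At the *critical batch size* $b=\chi$, it has both the iteration count of gradient descent and the total cost of single-sample SGD. Acceleration extends this range of linear speed-up [3].

Vaswani et al. [2] carried interpolation over to saddle-point problems and monotone operators. They proved linear convergence for a stochastic version (SEG) of the extra-gradient method [4] that uses the same sample in both steps. Their rate depends on the strong monotonicity of the individual samples. The later same-sample rates in [5, 6, 7] likewise use the constants of the samples or batches. These can vanish even when the average is well conditioned.

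With independent samples, Gorbunov et al. [6] obtain $O((\kappa+\kappa^2\chi^2/b)\log(1/\epsilon))$ iterations, which matches the deterministic method once $b\ge\kappa\chi^2$. Other work assumes cocoercivity [8], uses full passes over a finite sum [9], or studies federated variational inequalities under growth conditions on the noise [10]. To our knowledge, the optimal dependence on $b$ under interpolation has not been determined.

In this work we determine it. For affine operators, and up to a logarithmic factor in general, the answer is the following.

| Batch size | Rounds, divided by $\kappa\log(1/\epsilon)$ | Benefit of increasing $b$ |
|---|---|---|
| $1\le b\le\sqrt\chi$ | $\chi/b$ | linear |
| $\sqrt\chi\le b\le\chi^2$ | $(\chi^2/b)^{1/3}$ | cube root |
| $b\ge\chi^2$ | $1$ | none |

In particular, the central feature of interpolation in minimization fails for games. Any method that matches the deterministic iteration count must use $\Omega(\chi)$ times the optimal number of evaluations.

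Our contributions are as follows. In Section 3, we show that extrapolating each example separately gives an approximate gradient of the second moment of the operator. We use it to build a method with the rates above, without assuming differentiability or cocoercivity. In Section 4, we prove the matching lower bound. We also prove that the squared condition number in the bilinear rate of [2] is unavoidable. In Section 5, we show that ordinary mini-batch SEG with a constant step-size is polynomially slower than our method.

Several ingredients have earlier sources. Minimizing the squared norm of an operator is the idea behind consensus optimization [11], and Azizian et al. [12] combine extrapolation with momentum in deterministic games. Our inner loop adapts stochastic Nesterov acceleration [13, 14] with inexact models [15]. Our outer step follows the hybrid proximal extra-gradient principle [16]. Inequality (5) is an analogue of Zarantonello's inequality for nonexpansive maps [17]. The lower bound uses chains and random rotations [18], a reduction to Krylov-type methods in the spirit of [19], and the creation operators of free probability [20].

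## 2 Assumptions

We seek the zero $w^*$ of $F=\mathbb E_iF_i$, where the operators $F_i:\mathbb R^d\to\mathbb R^d$ are drawn from a fixed distribution. For a saddle-point problem $\min_x\max_y\mathbb E_i\phi_i(x,y)$, they are $F_i=(\nabla_x\phi_i,-\nabla_y\phi_i)$. We assume:

- **(a) Interpolation.** $F_i(w^*)=0$ for every $i$.
- **(b) Monotone samples.** Each $F_i$ is $L_{\max}$-Lipschitz, and $\langle F_i(u)-F_i(v),u-v\rangle\ge0$ for all $u,v$.
- **(c) Strongly monotone average.** $F$ is $L$-Lipschitz with $L\le L_{\max}$, and $\langle F(u)-F(v),u-v\rangle\ge\mu\|u-v\|^2$ for all $u,v$.

We write

$$\kappa=\frac L\mu,\qquad\chi=\frac{L_{\max}}L,\qquad H(b)=1+\frac\chi b+\Big(\frac{\chi^2}b\Big)^{1/3}.$$

A *$b$-batch algorithm* starts from a point $w_0$ and makes at most $b$ evaluations $F_i(w)$ in each round. Each evaluation may use its own point, and either a fresh sample or one drawn earlier. These choices and the output $\hat w$ may depend on internal randomness and on the answers from previous rounds. The algorithm has *accuracy $\epsilon$* if $\mathbb E\|\hat w-w^*\|^2\le\epsilon\|w_0-w^*\|^2$.

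## 3 Mini-Batch Stochastic Extra-Gradient

### 3.1 Per-example extrapolation

For $\gamma>0$, define

$$M_i(w)=F_i\big(w-\gamma F_i(w)\big),\qquad M=\mathbb E_iM_i,\qquad f(w)=\frac\gamma2\,\mathbb E_i\|F_i(w)\|^2 .$$

The function $f$ measures the noise at $w$. The first lemma shows that a step along $-M$ makes progress in proportion to this noise, as well as to the squared distance from the solution.

**Lemma 1.** *Assuming (a)–(c) and $\gamma L_{\max}\le1/4$, every $w$ satisfies*

$$\langle M(w),w-w^*\rangle\ge\frac\mu4\|w-w^*\|^2+f(w).$$

The function $f$ need not be convex or differentiable. Nevertheless, it behaves approximately like a smooth convex function with gradient $M-F$. Let $\Gamma(N)=(4+\log_2N)^2$ in general, and let $\Gamma(N)=1$ when every $F_i$ is affine.

**Lemma 2.** *Assuming (b) and (c), for all $w,v$ and all $N\ge1$,*

$$-e\le f(w+v)-f(w)-\langle M(w)-F(w),v\rangle\le\frac{\gamma L_{\max}^2}2\|v\|^2+e,$$

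*where $e=2\Gamma(N)\gamma L_{\max}f(w)/N+4LN\|v\|^2$.*

Both lemmas are proved in Appendix A. The important point is that the quadratic term of $e$ involves $L$ rather than $L_{\max}$. The symmetric parts of monotone operators cannot cancel. Samples that are much steeper than their average must therefore be nearly linear and nearly skew-symmetric.

### 3.2 Convergence rates

Lemma 2 lets us reduce the noise at an accelerated rate, although the dependence on $\kappa$ cannot be accelerated. Algorithm 1 does so for $T$ inner iterations, and then steps along a weighted sum of the directions it has seen. Each inner iteration takes two rounds.

> **Algorithm 1** SEG+Momentum$(w_0,b,T,\eta,\gamma)$
>
> For $k=0,1,\dots$:
>
> 1. Set $x_0=z_0=0$.
> 2. For $t=1,\dots,T$, let $a_t=\dfrac{2\eta t}{T(T+1)}$, draw $b$ fresh samples $i_1,\dots,i_b$, and compute
>
> $$y_t=\frac{(t-1)x_{t-1}+4z_{t-1}}{t+3},\qquad\hat M_t=\frac1b\sum_{j=1}^bM_{i_j}(w_k+y_t),$$
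>
> $$z_t=\frac{z_{t-1}-a_t\hat M_t}{1+a_t/\eta},\qquad x_t=y_t+\frac4{t+1}(z_t-z_{t-1}).$$
>
> 3. Set $w_{k+1}=w_k-\frac1{256}\sum_{t=1}^Ta_t\hat M_t$.

**Theorem 1 (Strongly monotone).** *Assuming (a) interpolation, (b) monotone samples and (c) a strongly monotone average, Algorithm 1 with $\eta=2^{-16}/L$, $\gamma=1/(LbT)$ and*

$$T\ge\max\Big\{8,\ \Big(\frac{\chi^2}b\Big)^{1/3},\ \frac{8\,\Gamma(T+1)\,\chi}b\Big\}\tag{1}$$

*achieves the rate*

$$\mathbb E\|w_k-w^*\|^2\le\Big(1-\frac{2^{-26}}\kappa\Big)^k\|w_0-w^*\|^2 .$$

**Corollary 1.** *Under (a)–(c), a $b$-batch algorithm reaches any accuracy $\epsilon\le1/2$ in*

$$O\left(\kappa\Big(1+\frac{\chi\log^2(2b)}b+\Big(\frac{\chi^2}b\Big)^{1/3}\Big)\log\frac1\epsilon\right)$$

*rounds. For affine samples, $O(\kappa H(b)\log(1/\epsilon))$ rounds suffice.*

The proofs are in Appendix B. Informally, the cube root arises as follows. In $T$ rounds, momentum lowers the variance of a sample to about $L_{\max}^2/T^2$ per unit of squared distance travelled. Averaging $bT$ samples lowers it further, to $L_{\max}^2/(bT^3)$. A step of size $1/L$ becomes safe when this falls below $L^2$, that is, when $T^3\ge\chi^2/b$.

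## 4 Lower Bounds

### 4.1 Strongly monotone operators

**Theorem 2 (Strongly monotone).** *Let $\kappa\ge84$, $\chi\ge1$ and $b,K\ge1$. For every $b$-batch algorithm with $K$ rounds, there is a finite-dimensional affine problem satisfying (a)–(c) on which*

$$\mathbb E\|\hat w-w^*\|^2\ge2^{-7}\exp\Big(-\frac{10^4K}{\kappa H(b)}\Big)\|w_0-w^*\|^2>0 .$$

Thus accuracy $\epsilon\le2^{-8}$ requires $\Omega(\kappa H(b)\log(1/\epsilon))$ rounds. This matches Corollary 1 at every batch size for affine samples. For nonlinear samples, it matches whenever $b^2\ge\chi\log^6(2b)$, and is otherwise within a factor $O(\log^2(2b))$.

The proof is in Appendix C. The hard problem is a sequence of stages, and each stage can be crossed in two ways. An algorithm can follow a path of length $m$, which takes $m$ rounds. It can also use a direct link that is masked by noise, and averaging out this noise takes about $\chi^2/m^2$ evaluations. The two costs balance at $m^3\approx\chi^2/b$.

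This problem is a finite sum with only $\lceil\chi^2\rceil$ terms, and it remains hard when the algorithm chooses which terms to evaluate. Variance reduction and adaptive sampling therefore cannot remove the cube-root term.

### 4.2 Bilinear saddle-point problems

Now consider

$$\min_x\max_y\ \mathbb E_i\,(x-x^*)^\top B_i(y-y^*),\tag{2}$$

with square matrices satisfying $\|B_i\|\le L_{\max}$. This problem satisfies (a) and (b), but not (c). If $\sigma$ is the smallest singular value of $\mathbb EB_i$, the rate of [2] gives $O((L_{\max}/\sigma)^2\log(1/\epsilon))$ iterations. In the deterministic case, momentum removes the square [12]. Under interpolation, no algorithm can.

**Theorem 3 (Bilinear).** *Let $0<\sigma\le L_{\max}/4$. For every $b$-batch algorithm with $K$ rounds, there is a problem (2) in which all singular values of $\mathbb EB_i$ lie in $[\sigma,3\sigma]$ and*

$$\mathbb E\|\hat w-w^*\|^2\ge\frac12\Big(1+\frac{16b\sigma^2}{L_{\max}^2}\Big)^{-K}\|w_0-w^*\|^2>0 .$$

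See Appendix C.3 for the proof.

## 5 Practical Considerations

### 5.1 Extrapolating the whole batch

Ordinary mini-batch SEG averages the operators first and then extrapolates. With a constant step-size $\eta$, it needs $\Omega(\kappa\chi/\sqrt b)$ iterations in the worst case.

To see this, let $\mu\le L_{\max}/2$ and take $F_i(w)=\mu w\pm\frac12L_{\max}Jw$ on $\mathbb R^3$, with a uniform sign and $Jw=(-w_2,w_1,0)$. On the first two coordinates, a batch acts as a complex number $\zeta$ with $\mathbb E|\zeta|^2\ge L_{\max}^2/(4b)$. Setting $s=\eta(\mathbb E|\zeta|^2)^{1/2}$ gives

$$\mathbb E|1-\eta\zeta+\eta^2\zeta^2|\ge s^2-s-1 .$$

The iterates therefore diverge in mean square unless $\eta\le4\sqrt b/L_{\max}$. Each iteration then multiplies the third coordinate by at least $1-4\sqrt b/(\kappa\chi)$.

### 5.2 Setting the parameters

Algorithm 1 needs upper bounds on $L$ and $L_{\max}$, but not $\mu$. It uses no Jacobians and keeps no per-example information between iterations. The constants were chosen to shorten the proofs, and we have not evaluated the method empirically.

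## 6 Conclusion

We determined the trade-off between batch size and rounds for strongly monotone problems under interpolation. Linear speed-up is possible, but it ends at $\sqrt\chi$, and the deterministic rate is reached only at $\chi^2$.

Several questions remain open. We do not know whether the factor $\log^2(2b)$ is needed for nonlinear samples, or whether a line-search can attain our rates. Our results concern unconstrained problems. Finally, the hard instance in Theorem 2 is high-dimensional and is not zero-sum, so those two subclasses might admit better rates.

## References

1. S. Ma, R. Bassily, M. Belkin. The power of interpolation: Understanding the effectiveness of SGD in modern over-parametrized learning. *ICML*, 2018.
2. S. Vaswani, A. Mishkin, I. Laradji, M. Schmidt, G. Gidel, S. Lacoste-Julien. Painless stochastic gradient: Interpolation, line-search, and convergence rates. *NeurIPS*, 2019.
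3. B. Woodworth, N. Srebro. An even more optimal stochastic optimization algorithm: Minibatching and interpolation learning. *NeurIPS*, 2021.
4. G. Korpelevich. The extragradient method for finding saddle points and other problems. *Matecon*, 1976.
5. K. Mishchenko, D. Kovalev, E. Shulgin, P. Richtárik, Y. Malitsky. Revisiting stochastic extragradient. *AISTATS*, 2020.
6. E. Gorbunov, H. Berard, G. Gidel, N. Loizou. Stochastic extragradient: General analysis and improved rates. *AISTATS*, 2022.
7. T. Yoon, S. Choudhury, E. Greenberg, N. Loizou. Polyak-type extragradient methods for monotone root-finding problems. arXiv:2609.26581, 2026.
8. N. Loizou, H. Berard, G. Gidel, I. Mitliagkas, S. Lacoste-Julien. Stochastic gradient descent-ascent and consensus optimization for smooth games: Convergence analysis under expected co-coercivity. *NeurIPS*, 2021.
9. A. Alacaoglu, Y. Malitsky. Stochastic variance reduction for variational inequality methods. *COLT*, 2022.
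10. K. Novoselov, Y. Dorn, D. Dvinskikh, A. Gasnikov. Optimal rates for federated variational inequalities under different relaxations of bounded variance assumption. arXiv:2610.12641, 2026.
11. L. Mescheder, S. Nowozin, A. Geiger. The numerics of GANs. *NeurIPS*, 2017.
12. W. Azizian, D. Scieur, I. Mitliagkas, S. Lacoste-Julien, G. Gidel. Accelerating smooth games by manipulating spectral shapes. *AISTATS*, 2020.
13. Y. Nesterov. A method for solving the convex programming problem with convergence rate $O(1/k^2)$. *Doklady AN SSSR*, 1983.
14. G. Lan. An optimal method for stochastic composite optimization. *Mathematical Programming*, 2012.
15. O. Devolder, F. Glineur, Y. Nesterov. First-order methods of smooth convex optimization with inexact oracle. *Mathematical Programming*, 2014.
16. M. Solodov, B. Svaiter. A hybrid approximate extragradient–proximal point algorithm using the enlargement of a maximal monotone operator. *Set-Valued Analysis*, 1999.
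17. E. Zarantonello. Projections on convex sets in Hilbert space and spectral theory. In *Contributions to Nonlinear Functional Analysis*, 1971.
18. A. Nemirovski, D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.
19. S. Chewi, J. de Dios Pont, J. Li, C. Lu, S. Narayanan. Query lower bounds for log-concave sampling. *FOCS*, 2023.
20. D. Voiculescu, K. Dykema, A. Nica. *Free Random Variables*. AMS, 1992.

## Appendix A. Proofs of Lemmas 1 and 2

Write $[p,q]_i=\langle F_i(p)-F_i(q),p-q\rangle$, so that $0\le[p,q]_i\le L_{\max}\|p-q\|^2$. When $p$ and $q$ do not depend on $i$,

$$\mu\|p-q\|^2\le\mathbb E_i[p,q]_i\le L\|p-q\|^2.\tag{3}$$

### A.1 Proof of Lemma 1

If $p+q=y+z$, then comparing the coefficients of the four operator values gives

$$[p,y]_i+[p,z]_i+[q,y]_i+[q,z]_i=[y,z]_i+[p,q]_i.\tag{4}$$

Take $y=w-\gamma F_i(w)$, $z=w^*$, $p=(w+w^*)/2$ and $q=y+z-p$. Then $p-q=\gamma F_i(w)$, so (4) implies

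$$[y,w^*]_i\ge[p,w^*]_i-\gamma^2L_{\max}\|F_i(w)\|^2 .$$

Lipschitz continuity gives $\langle F_i(y),F_i(w)\rangle\ge(1-\gamma L_{\max})\|F_i(w)\|^2$. Using interpolation,

$$\begin{aligned}\langle M_i(w),w-w^*\rangle&=[y,w^*]_i+\gamma\langle F_i(y),F_i(w)\rangle\\&\ge[p,w^*]_i+\gamma(1-2\gamma L_{\max})\|F_i(w)\|^2 .\end{aligned}$$

The point $p$ does not depend on $i$. Taking expectations and applying (3) completes the proof. ∎

### A.2 Proof of Lemma 2

Regard $\Psi(w)=(F_i(w))_i$ as a random vector, with $\langle X,Y\rangle_2=\mathbb E_i\langle X_i,Y_i\rangle$ and the associated norm $\|\cdot\|_2$. Then $f=\frac\gamma2\|\Psi\|_2^2$.

**The samples are nearly linear.** Fix $p$ and $v$. Let $\bar F_i=\frac12(F_i(p+v)+F_i(p-v))$ and $\Delta=F_i(p)-\bar F_i$. For every $u$,

$$\begin{aligned}0&\le[p+u,p+v]_i+[p+u,p-v]_i\\&=\tfrac12[p+v,p-v]_i+2\langle F_i(p+u)-\bar F_i,u\rangle\\&\le\tfrac12[p+v,p-v]_i+2\langle\Delta,u\rangle+2L_{\max}\|u\|^2 .\end{aligned}$$

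Choosing $u=-\Delta/(2L_{\max})$ gives $\|\Delta\|^2\le L_{\max}[p+v,p-v]_i$. By (3),

$$\|\Psi(p+v)+\Psi(p-v)-2\Psi(p)\|_2\le4\sqrt{LL_{\max}}\,\|v\|.\tag{5}$$

Let $Q(v)=\Psi(w+v)-\Psi(w)$. By (5), both $\|Q(2v)-2Q(v)\|_2$ and $\|Q(v)+Q(-v)\|_2$ are at most $4\sqrt{LL_{\max}}\|v\|$. Choose $n=2^k\in[N,2N)$. Summing over the $k$ doublings gives, for either sign,

$$\big\|\pm Q(\pm nv)/n-Q(v)\big\|_2\le2(k+2)\sqrt{LL_{\max}}\,\|v\|.\tag{6}$$

For affine samples, the left side is zero.

**The samples are nearly skew-symmetric.** Expanding $[w+u,w+v]_i\ge0$ gives

$$\langle F_i(w+u)-F_i(w),v\rangle+\langle F_i(w+v)-F_i(w),u\rangle\le[w+u,w]_i+[w+v,w]_i .$$

Put $u=-\gamma F_i(w)$, and write $g=M(w)-F(w)$ and $s=\|\Psi(w)\|_2$. Taking expectations,

$$\langle g,v\rangle-\gamma\langle\Psi(w),Q(v)\rangle_2\le L_{\max}\gamma^2s^2+L\|v\|^2 .$$

Apply this to $\pm nv$, divide by $n$, and use (6):

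$$\begin{aligned}\big|\langle g,v\rangle-\gamma\langle\Psi(w),Q(v)\rangle_2\big|&\le\frac{L_{\max}\gamma^2s^2}n+Ln\|v\|^2+2(k+2)\gamma s\sqrt{LL_{\max}}\,\|v\|\\&\le\big(1+(k+2)^2\big)\frac{L_{\max}\gamma^2s^2}n+2Ln\|v\|^2 .\end{aligned}$$

This is at most $e$, because $1+(k+2)^2\le(4+\log_2N)^2$. For affine samples, the last term of the first line is absent, so $\Gamma=1$ suffices. Finally,

$$f(w+v)-f(w)-\gamma\langle\Psi(w),Q(v)\rangle_2=\tfrac\gamma2\|Q(v)\|_2^2\in\big[0,\tfrac\gamma2L_{\max}^2\|v\|^2\big].\qquad∎$$

## Appendix B. Proofs for the Upper Bound

### B.1 Proof for Theorem 1

Condition on $w_k$ and translate so that $w_k=0$. All sums run over $t=1,\dots,T$. Let $A_t=a_1+\dots+a_t$, so that

$$A_T=\eta,\qquad A_t=a_t(t+1)/2,\qquad A_{t-1}=a_t(t-1)/2 .$$

Write $M_t=M(y_t)$, $\xi_t=\hat M_t-M_t$, $\delta_t=z_t-z_{t-1}$ and $G=\sum a_t\hat M_t$. Define the nonnegative quantities

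$$Y^2=\frac1\eta\sum a_t\|y_t\|^2,\qquad Z^2=\frac1\eta\sum a_t\|z_t\|^2,\qquad U=\|x_T\|,\qquad W=\|z_T\|,$$

and let $R^2=Y^2+Z^2+U^2+W^2$.

The update for $z_t$ reads $-a_t\hat M_t=\delta_t+a_tz_t/\eta$. Hence

$$\|G\|\le W+Z,\qquad-2\sum a_t\langle\hat M_t,z_t\rangle=W^2+2Z^2+\sum\|\delta_t\|^2.\tag{7}$$

The main task is to bound $S=-\sum a_t\langle M_t,y_t\rangle$ from below.

**Step 1: a local potential.** Let

$$\Phi(x)=f(x)+\langle F(0),x\rangle+\frac{\|x\|^2}{2\eta}.$$

By (1), $\Gamma(T+1)\gamma L_{\max}\le1/8$. We also have $|\langle F(y_t)-F(0),v\rangle|\le L\|y_t\|^2/N+LN\|v\|^2$. So for every $v$ and $1\le N\le T+1$, Lemma 2 gives

$$\begin{aligned}\frac{\|v\|^2}{2\eta}-e_t(v,N)&\le\Phi(y_t+v)-\Phi(y_t)-\Big\langle M_t+\frac{y_t}\eta,v\Big\rangle\\&\le\frac{\gamma L_{\max}^2+1/\eta}2\|v\|^2+e_t(v,N),\end{aligned}\tag{8}$$

where

$$e_t(v,N)=\frac{f(y_t)/4+L\|y_t\|^2}N+5LN\|v\|^2 .$$

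These inequalities hold pathwise, so $v$ may depend on later samples.

**Step 2: telescoping.** We combine three instances of (8):

- the upper bound at $y_t+v=x_t$, with weight $A_t$ and $N=t+1$;
- the lower bound at $y_t+v=x_{t-1}$, with weight $A_{t-1}$ and $N=t-1$, omitted when $t=1$;
- the lower bound at $y_t+v=x_T$, with weight $a_t$ and $N=1$.

The values $\Phi(y_t)$ cancel. The remaining values $A_t\Phi(x_t)-A_{t-1}\Phi(x_{t-1})-a_t\Phi(x_T)$ sum to zero over $t$.

The updates give

$$A_tx_t-A_{t-1}x_{t-1}=a_t(2z_t-y_t),\qquad x_t-y_t=\frac{4\delta_t}{t+1},$$

and $(t-1)(x_{t-1}-y_t)=4(y_t-z_{t-1})$. The quadratic term of the upper bound contributes at most

$$\frac{8(\eta\gamma L_{\max}^2+1)}{T^2}\|\delta_t\|^2\le\frac12\|\delta_t\|^2,$$

because $T\ge8$ and $\eta\gamma L_{\max}^2=2^{-16}\chi^2/(bT)\le2^{-16}T^2$. Dropping the nonpositive term in $\|x_{t-1}-y_t\|^2$, we obtain

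$$0\le\sum a_t\Big\langle M_t+\frac{y_t}\eta,\,2z_t-y_t-x_T\Big\rangle-\sum\frac{a_t}{2\eta}\|x_T-y_t\|^2+\frac12\sum\|\delta_t\|^2+\mathcal E.\tag{9}$$

The accumulated error satisfies

$$\mathcal E\le\sum a_t\Big(\tfrac12f(y_t)+2L\|y_t\|^2+40L\|\delta_t\|^2+40L\|z_{t-1}-y_t\|^2+5L\|x_T-y_t\|^2\Big).$$

Since $z_0=0$ and $a_{t+1}\le2a_t$, we have $\sum a_t\|z_{t-1}\|^2\le2\eta Z^2$. Therefore

$$\mathcal E\le\tfrac12\sum a_tf(y_t)+L\eta\,(400Z^2+92Y^2+10U^2)\le\tfrac12\sum a_tf(y_t)+\frac{R^2}{128}.\tag{10}$$

**Step 3: a positive quadratic form.** Substitute $M_t=\hat M_t-\xi_t$ into (9). Then use (7), Cauchy–Schwarz, and the identity

$$\langle y_t,x_T\rangle+\tfrac12\|x_T-y_t\|^2=\tfrac12\big(\|y_t\|^2+U^2\big).$$

This gives

$$S\ge\mathcal Q+\frac12\sum\|\delta_t\|^2+2\sum a_t\langle\xi_t,z_t\rangle-\Big\langle\sum a_t\xi_t,x_T\Big\rangle-\mathcal E,\tag{11}$$

where

$$\mathcal Q=2Z^2+W^2+\tfrac32Y^2+\tfrac12U^2-2YZ-ZU-WU .$$

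Young's inequality gives

$$2YZ\le\tfrac{18}{25}Z^2+\tfrac{25}{18}Y^2,\qquad ZU\le\tfrac65Z^2+\tfrac5{24}U^2,\qquad WU\le\tfrac{24}{25}W^2+\tfrac{25}{96}U^2 .$$

Hence $\mathcal Q\ge R^2/32$.

**Step 4: the sampling noise.** The $\xi_t$ are martingale differences, so

$$2a_t\mathbb E\langle\xi_t,z_t\rangle=2a_t\mathbb E\langle\xi_t,\delta_t\rangle\ge-\tfrac12\mathbb E\|\delta_t\|^2-2a_t^2\,\mathbb E\|\xi_t\|^2,$$

$$\mathbb E\Big\langle\sum a_t\xi_t,x_T\Big\rangle\le\frac{\mathbb EU^2}{64}+16\sum a_t^2\,\mathbb E\|\xi_t\|^2 .$$

Since $\|M_i(w)\|\le(1+\gamma L_{\max})\|F_i(w)\|$,

$$\mathbb E\|\xi_t\|^2\le\frac4{\gamma b}\mathbb Ef(y_t)=4LT\,\mathbb Ef(y_t).$$

Moreover, $18a_t\cdot4LT\le144L\eta\le1/2$. Combining these bounds with (10) and (11),

$$\mathbb ES\ge\frac{\mathbb ER^2}{128}-\sum a_t\mathbb Ef(y_t).\tag{12}$$

**Step 5: the outer update.** By Lemma 1 and (12),

$$\begin{aligned}\mathbb E\langle G,-w^*\rangle&=\mathbb E\sum a_t\langle M_t,y_t-w^*\rangle+\mathbb ES\\&\ge\frac\mu4\sum a_t\mathbb E\|y_t-w^*\|^2+\frac{\mathbb ER^2}{128}\\&\ge\frac{\mu\eta}8\|w^*\|^2+\frac{\mathbb ER^2}{256}.\end{aligned}$$

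The last line uses $\|y_t-w^*\|^2\ge\frac12\|w^*\|^2-\|y_t\|^2$ and $\mu\eta/4\le1/256$. By (7), $\|G\|^2\le2R^2$. Since $w_{k+1}=-G/256$,

$$\mathbb E\|w_{k+1}-w^*\|^2=\|w^*\|^2-\frac{\mathbb E\langle G,-w^*\rangle}{128}+\frac{\mathbb E\|G\|^2}{256^2}\le\Big(1-\frac{\mu\eta}{2^{10}}\Big)\|w^*\|^2 .$$

Iterating over $k$ proves the theorem. ∎

### B.2 Proof for Corollary 1

Condition (1) holds for some

$$T=O\Big(1+\frac\chi b\log^2\Big(2+\frac\chi b\Big)+\Big(\frac{\chi^2}b\Big)^{1/3}\Big),$$

and for some $T=O(H(b))$ in the affine case. Theorem 1 then needs $O(\kappa T\log(1/\epsilon))$ rounds. This proves the affine claim, and the general claim when $\chi\le b^2$.

If $\chi>b^2$, run the algorithm with $L'=L_{\max}/b^2$ in place of $L$. This is also a Lipschitz constant of $F$. Then $T=O(b\log^2(2b))$, and $TL'/\mu=O(\kappa\chi\log^2(2b)/b)$. ∎

## Appendix C. Proofs for the Lower Bounds

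By translation, we take $w_0=0$.

### C.1 Common lemmas

Let $A_1,\dots,A_n$ be $p\times p$ matrices, and let $u\ne0$ satisfy $A_iu=c$ for every $i$. Given sets $I_1,\dots,I_K\subseteq[n]$, each of size at most $b$, define

$$V_0=\operatorname{span}\{c\},\qquad V_t=V_{t-1}+\sum_{i\in I_t}A_iV_{t-1}.$$

**Lemma 3.** *Suppose that $\operatorname{dist}(u,V_K)^2\ge\delta\|u\|^2$ for every choice of the sets $I_t$, and let $D=2p(bK+1)$. For every $b$-batch algorithm with $K$ rounds, there is an orthogonal matrix $O$ such that the problem*

$$F_i(w)=O(A_i\otimes\mathrm{Id}_D)O^\top(w-w^*),\qquad w^*=O(u\otimes e_1),$$

*has $\mathbb E\|\hat w-w^*\|^2\ge\frac\delta2\|w^*\|^2$. This holds even if the algorithm chooses the indices $i$.*

*Suppose in addition that $\mathbb R^p$ is split into two coordinate blocks, and that each $V_t$ is the direct sum of its intersections with them. Then $O$ can be taken block diagonal.*

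*Proof.* Draw $O$ from the Haar measure and reveal it gradually. In each round, first reveal $O^\top w$ for every query $w$. This determines the vectors $O^\top F_i(w)$. Then reveal their images $F_i(w)$. Treat the output as one last query.

At every point, $O^\top$ is known on the span $E$ of the queries and answers processed so far. Conditionally on everything revealed, it is a uniformly random isometry from $E^\perp$ to $(O^\top E)^\perp$. The component of a new query in $E^\perp$ is therefore sent in a uniformly random direction. We can generate this direction by projecting a fresh standard Gaussian vector onto $(O^\top E)^\perp$. Thus $O^\top w$ lies in the span of $O^\top E$ and that Gaussian vector. We use $bK+1$ independent Gaussian vectors in all.

Identify $\mathbb R^p\otimes\mathbb R^D$ with $p\times D$ matrices. Let $\mathcal R\subseteq\mathbb R^D$ be the span of the rows of all the Gaussian matrices. The space $\mathbb R^p\otimes\mathcal R$ contains these matrices and is invariant under every $A_i\otimes\mathrm{Id}_D$.

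Let $I_t$ be the set of indices used in round $t$. By induction, the rotated queries of round $t$ lie in $V_{t-1}\otimes e_1+\mathbb R^p\otimes\mathcal R$, and the rotated answers lie in $V_t\otimes e_1+\mathbb R^p\otimes\mathcal R$. Hence $O^\top\hat w\in v\otimes e_1+\mathbb R^p\otimes\mathcal R$ for some $v\in V_K$. If $P$ is the projection onto $\mathcal R^\perp$, then

$$\|\hat w-w^*\|^2\ge\|v-u\|^2\|Pe_1\|^2\ge\delta\|u\|^2\|Pe_1\|^2 .$$

The subspace $\mathcal R$ is uniformly distributed with dimension $D/2$, so $\mathbb E\|Pe_1\|^2=1/2$. The bound holds on average over $O$, and therefore for some $O$.

For the last claim, draw an independent Haar matrix for each block and reveal the two separately. The hypothesis on $V_t$ ensures that the same induction applies. ∎

**Words.** Fix a finite alphabet. Let $\mathcal F$ have an orthonormal basis $e_\omega$ indexed by the words of length at most $K$, including the empty word $\varnothing$. For a letter $\alpha$, set $C_\alpha e_\omega=e_{\alpha\omega}$ if $|\omega|<K$, and $C_\alpha e_\omega=0$ otherwise. These operators have norm at most one and mutually orthogonal ranges.

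For $\beta>0$, define $\tilde e_\varnothing=e_\varnothing$ and $\tilde e_{\alpha\omega}=(C_\alpha+\beta)\tilde e_\omega$. Expanding the product,

$$\tilde e_\omega=\sum_{S\subseteq\{1,\dots,|\omega|\}}\beta^{|\omega|-|S|}e_{\omega_S},\tag{13}$$

where $\omega_S$ is the subsequence at the positions $S$. We also have

$$C_\alpha^\top\tilde e_\varnothing=0,\qquad C_\alpha^\top\tilde e_{\alpha'\omega}=\mathbf 1_{\alpha=\alpha'}\,\tilde e_\omega+\beta C_\alpha^\top\tilde e_\omega .$$

Thus $C_\alpha^\top\tilde e_\omega$ is a combination of vectors $\tilde e_{\omega'}$, where $\omega'$ is obtained by deleting one occurrence of $\alpha$ and every letter to its left. We call this *cutting at $\alpha$*.

**Lemma 4.** *Let $\mathcal W$ be a nonempty set of words that is closed under taking subsequences and has $n_s$ words of length $s$. Let $h\ge1$. Every $v\in\operatorname{span}\{\tilde e_\omega:\omega\in\mathcal W,\ |\omega|\ge h\}$ satisfies*

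$$\|v-e_\varnothing\|^2\ge\Big(1+\sum_{s\ge h}\tbinom{s-1}{h-1}^2\beta^{2s}n_s\Big)^{-1}.$$

*Proof.* Define

$$P(s)=\prod_{j=1}^{h-1}\Big(1-\frac sj\Big),\qquad\varphi=\sum_{\omega\in\mathcal W}(-\beta)^{|\omega|}P(|\omega|)\,e_\omega .$$

For $\omega\in\mathcal W$ with $|\omega|\ge h$, equation (13) gives

$$\langle\varphi,\tilde e_\omega\rangle=\beta^{|\omega|}\sum_s\binom{|\omega|}s(-1)^sP(s)=0,$$

because $P$ has degree less than $|\omega|$. Hence $\langle\varphi,e_\varnothing-v\rangle=1$, and so $\|v-e_\varnothing\|^2\ge\|\varphi\|^{-2}$. Finally, $P$ vanishes at $1,\dots,h-1$, and $|P(s)|=\binom{s-1}{h-1}$ for $s\ge h$. ∎

### C.2 Proof for Theorem 2

**The problem.** Set

$$n=\lceil\chi^2\rceil,\qquad m=\max\Big\{1,\Big\lfloor\tfrac16(\chi^2/b)^{1/3}\Big\rfloor\Big\},\qquad\lambda=1-\frac{28}\kappa\ge\frac23,\qquad\beta=\frac{\lambda\sqrt m}\chi .$$

Let $k_0=\lceil2K/m\rceil$, and choose $J>k_0$ with $\lambda^{4(J-k_0)}\le1/2$. The letters are triples $(i,k,j)\in[n]\times[J]\times[m]$, which name a sample, a stage and an edge.

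A vector $v$ has blocks $p_k,q_k,r_{k,1},\dots,r_{k,m}\in\mathcal F$ for each stage $k\in[J]$. We use the conventions $q_0=0$ and $r_{k,0}=p_k/\sqrt m$. Define $A_0$ by

$$(A_0v)_{p_k}=p_k-\lambda q_{k-1},\qquad(A_0v)_{q_k}=q_k-\lambda p_k,$$

$$(A_0v)_{r_{k,j}}=(1-\lambda)\Big(r_{k,j}-\frac{q_k}{\lambda\sqrt m}\Big).$$

Let $N_iv$ vanish outside the $q$-blocks, with

$$(N_iv)_{q_k}=\sum_{j=1}^mC_{(i,k,j)}(r_{k,j}-r_{k,j-1}).$$

The samples are uniform over the matrices

$$A_i=\tfrac L7\big(A_0+\chi(N_i-N_i^\top)\big),\qquad i\in[n].$$

Finally, let $u$ have blocks $p_k=\lambda^{2k-2}e_\varnothing$, $q_k=\lambda p_k$ and $r_{k,j}=p_k/\sqrt m$.

**The assumptions hold.** We have $N_iu=N_i^\top u=0$. Also, $A_0u$ equals $e_\varnothing$ in block $p_1$ and vanishes elsewhere. So $A_iu$ does not depend on $i$.

Next, $\|A_0\|\le3$ and $\|N_i\|\le2$. The $N_i$ have orthogonal ranges, so $\|\frac1n\sum_iN_i\|\le2/\sqrt n$. It follows that $\|A_i\|\le L_{\max}$ and $\|\frac1n\sum_iA_i\|\le L$. Writing $q$ and $r$ for the collections of all $q$-blocks and $r$-blocks,

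$$\langle A_0v,v\rangle\ge(1-\lambda)\Big(\|v\|^2-\frac{\|q\|\|r\|}\lambda\Big)\ge\frac{1-\lambda}4\|v\|^2 .$$

Thus every $A_i$ is $\mu$-strongly monotone. The transformation in Lemma 3 preserves these properties and gives interpolation.

**Reachable vectors.** A *state* is a vector equal to some $\tilde e_\omega$ in one block and to zero elsewhere. By telescoping over $j$,

$$\big((A_0+\chi N_i)v\big)_{q_k}=q_k-\lambda\sqrt m\,r_{k,m}+\chi\sum_{j=1}^m(C_{(i,k,j)}+\beta)(r_{k,j}-r_{k,j-1}).$$

Consequently, $A_i$ maps a state to a combination of the states obtained by the following moves. Here the position $r_{k,0}$ means the block $p_k$.

1. Keep the block and the word.
2. Go from $r_{k,j}$ to $q_k$ and prepend the letter $(i,k,j)$ or $(i,k,j+1)$, when that letter exists.
3. Go from $r_{k,m}$ to $q_k$ and keep the word.
4. Go from $q_k$ to $p_{k+1}$, or to any $r_{k,j}$ with $j\ge1$, and keep the word.
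5. Go from $q_k$ to $r_{k,j}$ or $r_{k,j-1}$ and cut at $(i,k,j)$.

So $V_K$ lies in the span of the endpoints of paths that start at $(p_1,\varnothing)$ and make one move in each round $t$, using some $i\in I_t$. Along such a path the stage never decreases. A cut removes only letters of the current stage.

*A path that leaves stage $k$ with no stage-$k$ letter has made at least $m$ moves in that stage.* To prove this, assign a depth to each state in the stage:

- If the word has a stage-$k$ letter, the depth is the edge index of the rightmost such letter.
- Otherwise, the depth is $j$ at $r_{k,j}$ and $m$ at $q_k$.

The path enters at depth zero. Move 2 raises the depth by at most one, and moves 1, 3 and 4 do not raise it. Move 5 either preserves the rightmost stage-$k$ letter, or cuts at that letter and lands at a position no larger than its edge index. Leaving with no stage-$k$ letter requires depth $m$, which proves the claim.

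Now let $k_0\le k<J$. By the claim, every reachable word in block $p_{k+1}$ has at least $k-K/m\ge k/2$ letters.

**Counting words.** Let $\mathcal W$ consist of the words whose letters, read from right to left, have the following two properties:

- their sample indices come from sets $I_t$ at strictly increasing times $t$;
- their stage indices are nondecreasing and lie in $[k]$.

This set is closed under subsequences and contains every reachable word in block $p_{k+1}$. Put $h=\lceil k/2\rceil$. For $s\ge h$ we have $K/s\le m$ and $k\le2s$. Therefore

$$n_s\le\binom Ks(bm)^s2^{k+s}\le(8e\,bm^2)^s .$$

Suppose first that $\chi^2\ge216b$. Then $\beta^2bm^2\le bm^3/\chi^2\le1/216$, and

$$\sum_{s\ge h}4^s\beta^{2s}n_s\le\sum_{s\ge1}\Big(\frac{32e}{216}\Big)^s\le1 .$$

By Lemma 4, every $v\in V_K$ has squared distance at least $\lambda^{4k}/2$ from $u$ in block $p_{k+1}$. If instead $\chi^2<216b$, then $m=1$ and $k\ge2K$. The block is then unreachable, and the same bound holds.

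Sum over $k_0\le k<J$ and use $\|u\|^2\le3/(1-\lambda^4)$. This gives

$$\operatorname{dist}(u,V_K)^2\ge\frac{\lambda^{4k_0}}{12}\|u\|^2 .$$

Since $\lambda\ge2/3$ and $\log(1/\lambda)\le42/\kappa$, Lemma 3 yields a problem with

$$\frac{\mathbb E\|\hat w-w^*\|^2}{\|w^*\|^2}\ge2^{-7}\exp\Big(-\frac{336K}{\kappa m}\Big).\tag{14}$$

**The term $\chi/b$.** This part is the standard rare-sample argument, as used for minimization in [3]. In one dimension, let $w^*=\pm1$ with equal probability. Let $F_i(w)=L_{\max}(w-w^*)$ with probability $1/(\kappa\chi)$, and let $F_i=0$ otherwise. If all of the at most $bK$ samples are zero, the output is independent of the sign. So for one of the two signs,

$$\mathbb E|\hat w-w^*|^2\ge\Big(1-\frac1{\kappa\chi}\Big)^{bK}\ge\exp\Big(-\frac{2bK}{\kappa\chi}\Big).\tag{15}$$

If $\chi/b\ge H(b)/2$, the theorem follows from (15). Otherwise,

$$m\ge\frac{1+(\chi^2/b)^{1/3}}{13}\ge\frac{H(b)}{26},$$

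and it follows from (14). ∎

### C.3 Proof for Theorem 3

Let $\beta=4\sigma/L_{\max}\le1$, and use the alphabet $[n]$ with $n\ge4/\beta^2$. On $\mathcal F$, set

$$B_i=\tfrac12L_{\max}(C_i+\beta),\qquad x^*=e_\varnothing,\qquad y^*=0 .$$

Then $\|B_i\|\le L_{\max}$. Since $\|\frac1n\sum_iC_i\|\le n^{-1/2}\le\beta/2$, the singular values of $\mathbb EB_i$ lie in $[\sigma,3\sigma]$.

The operators of (2) are $A_i(w-u)$, where $A_i(x,y)=(B_iy,-B_i^\top x)$ and $u=(e_\varnothing,0)$. The vector $A_iu=(0,-2\sigma e_\varnothing)$ does not depend on $i$ and lies in the $y$-block. Each $A_i$ swaps the two blocks, so every $V_t$ splits as required in the second part of Lemma 3.

A move from the $y$-block to the $x$-block prepends a letter. A move back either keeps the word or cuts it. Every reachable word in the $x$-block is therefore nonempty, and its letters come from the sets $I_t$ at strictly increasing times. The words that obey this time ordering form a set closed under subsequences, with $n_s\le\binom Ksb^s$. Lemma 4 with $h=1$ gives

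$$\operatorname{dist}(u,V_K)^2\ge(1+b\beta^2)^{-K}.$$

Now apply Lemma 3 with a block-diagonal rotation. This preserves both the bilinear form of the problem and the singular values, and proves the theorem. ∎
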